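\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathsf{GF}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\begin{document}

\title[Sharp Limits for Recovering a Magnitude-Symmetric Matrix]{Sharp Limits on Order and Noise for Recovering a Magnitude-Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brunel and Urschel recover a generic magnitude-symmetric matrix from principal minors of order at most $3\phi_G$, where $\phi_G$ is an invariant of the sparsity graph, and show that order $\phi_G$ can be necessary. We determine how far their guarantees can be improved. First, we prove that the worst-case order is exactly $\phi_G$ for every graph. The reason is a structure theorem, proved by a Borsuk--Ulam type argument: the positive simple cycles of a signed graph have a minimal basis in which each cycle is a shortest cycle through two of its edges. Next, suppose that all principal minors lie in $[-1,1]$, that nonzero off-diagonal entries have magnitude at least $\alpha\le 1/24$, and that the two products of opposite magnitudes on each four-cycle differ by at least $\beta$. For $\phi_G=\ell\ge3$ (with $\beta\le\alpha^2$ if $\ell=4$), we construct matrices that no algorithm can recover from minors with error $2\tau$, where $\tau=\alpha^\ell\min\{1,\beta/\alpha^2\}^{\lfloor\ell/2\rfloor-1}$. We also give a polynomial-time algorithm that tolerates error $\tau/100$. Finally, we deduce lower and upper bounds on the sample complexity of the corresponding signed determinantal point processes.
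\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A determinantal point process (DPP) on $[N]=\{1,\dots,N\}$ is a random set $Y$ whose inclusion probabilities $P(S\subseteq Y)$ are the principal minors $\det K_S$ of a kernel $K\in\R^{N\times N}$. Symmetric kernels model repulsion between items \cite{KT}. Magnitude-symmetric kernels, those with $|K_{i,j}|=|K_{j,i}|$, also allow attraction, and the resulting processes are called signed DPPs \cite{Brunel}. Samples of a DPP give estimates of its principal minors, so learning a kernel leads to the problem of rebuilding a matrix from approximate minors. Two quantities govern this problem: the order of the minors that must be queried, and the accuracy to which they must be known.

A symmetric matrix can be rebuilt in polynomial time \cite{RKT}. The order required is the length of the longest cycle in a minimal cycle basis of the sparsity graph, and the same number controls the sample complexity in the worst case \cite{UBMR}. The combinatorial tool behind this is a theorem of Horton \cite{Horton}, by which every cycle of a minimal basis consists of an edge and two shortest paths. For general matrices, Chatterjee et al.\ \cite{CGGR}, extending Loewy \cite{Loewy}, characterized when two matrices have the same principal minors. Aravind et al.\ \cite{Aravind} recently showed how to recover an arbitrary $K$ from evaluations of $\det(K+X)$ at diagonal matrices $X$, and a dense $K$ with a rank-one extension property from its minors of order at most four. These algorithms use exact data.

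Sparse magnitude-symmetric matrices were treated by Brunel and Urschel \cite{BU}, under a genericity condition on four-cycles. Here each edge of the sparsity graph $G$ has a charge $\sgn(K_{i,j}K_{j,i})$, and only simple cycles of positive charge affect the minors. They show that the least order which determines all minors is the least $\ell_+$ such that the positive simple cycles of length at most $\ell_+$ span all the others. They leave open the complexity of finding a minimal basis of such cycles, and suggest that it may be NP-hard. Their algorithm instead uses minors of order up to $3\phi_G$, where $\phi_G$ is the largest length of a shortest cycle through two prescribed edges, and they show that some charge forces order $\phi_G$. With noise, their guarantee \cite[Theorem 3]{BU} requires the error in each minor to satisfy
\begin{equation}\label{eq:BU}
\delta<\alpha\min\{\alpha^{3\phi_G},\beta^{3\phi_G/2},\gamma\}/100 .
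\end{equation}
Here $\alpha$ bounds the nonzero off-diagonal entries from below, and $\beta,\gamma$ measure genericity, with $\alpha,\beta,\gamma\in(0,1]$. Their lower bound \cite[Example 1]{BU} concerns the case $\beta=\alpha^2$ and leaves a factor of three in the exponent.

\subsection{Our contributions}

We close both gaps. The noise threshold turns out to be
\begin{equation}\label{eq:tau}
\tau_\ell=\tau_\ell(\alpha,\beta):=\alpha^\ell\,\min\{1,\beta/\alpha^2\}^{\lfloor \ell/2\rfloor-1}.
\end{equation}
Section \ref{sec:prelim} defines the class of matrices and the questions we study. In Section \ref{sec:lower} we construct matrices with $\ell_+=\phi_G=\ell$ for which error $2\tau_\ell$ defeats every algorithm, whatever minors it queries (Theorem \ref{thm:lower}). This holds for all $\ell\ge3$, $\alpha\le1/24$ and $\beta>0$, provided that $\beta\le\alpha^2$ when $\ell=4$. In particular, for fixed $\alpha$ the tolerable error is $O(\beta^{\lfloor\ell/2\rfloor-1})$ as $\beta\to0$.

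In Section \ref{sec:bases} we prove that the positive simple cycles have a minimal basis in which every cycle is a shortest cycle through two of its edges. It follows that, for every graph $G$,
\[
\max_{\text{charges of }G}\ \ell_+=\phi_G ,
\]
and that a minimal basis can be computed in deterministic polynomial time (Theorem \ref{thm:phi}). This is the main combinatorial step.

In Section \ref{sec:alg} we use this basis to recover a matrix from $O(N^2)$ minors of order at most $\ell_+$, with error up to $\tau_\ell/100$ whenever $\ell_+\le\ell$ (Theorem \ref{thm:upper}). Thus the lower bound is sharp to within a factor of $200$, uniformly in $N$ and $\ell$, and the parameter $\gamma$ is not needed. For comparison, the right side of \eqref{eq:BU} is at most $\tau_{\phi_G}^3/100$. Finally, we bound the number of samples needed to learn a signed DPP of this class to entrywise error less than $\alpha$ (Theorem \ref{thm:samples}). If, in addition to the restrictions above, $\alpha\le1/48$ and $\ell\le\min\{\sqrt N,(24\alpha)^{-2}\}$, this number is $4^{-\ell}\tau_\ell^{-2}\log N$ up to absolute constants.

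Several ingredients come from earlier work. The crossed ladder graph of Section \ref{sec:lower}, the charge that forces order $\phi_G$, and the outline of the algorithm are from \cite{BU}. Lemmas \ref{lm:ladder} and \ref{lm:Z} are versions of Lemmas 1--4 there, which we prove in the form we need. Lemma \ref{lm:tucker} adapts the winding number proof of Tucker's lemma \cite{Tucker}, and Lemma \ref{lm:dumbbell} uses a vine, a device of Dirac \cite{Dirac} (see also \cite{BL}). Shortest cycles through two edges also appear in rooted cycle bases \cite{EMP}, and the possible charges of cycles through two edges are studied in \cite{DN,KY}. Bentert et al.\ \cite{Bentert} give a randomized algebraic algorithm for shortest cycles under parity constraints. Combined with the support vector method (see \cite{survey}), it would find a minimal basis in randomized polynomial time, but it does not bound the lengths of the cycles.

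\subsection{Notation and Definitions}

We write $\Delta_S=\Delta_S(K)=\det K_S$, with $\Delta_\emptyset=1$, and omit braces around small sets. Graphs are simple and undirected. We identify a subgraph with its edge set, viewed as a vector in $\GF(2)^E$, so that sums are symmetric differences. A \emph{simple cycle} is a connected subgraph with all degrees two. A \emph{chord} of a simple cycle $C$ is an edge of the induced subgraph $G[V(C)]$ that is not in $C$. Two chords \emph{cross} if their four ends are distinct and alternate along $C$.

A \emph{charge} is a map $\epsilon:E\to\{\pm1\}$. A subgraph is positive or negative according to the product of the charges of its edges. The \emph{charged sparsity graph} $G=([N],E,\epsilon)$ of a magnitude-symmetric $K$ has an edge $\{i,j\}$, of charge $\sgn(K_{i,j}K_{j,i})$, whenever $i\ne j$ and $K_{i,j}\ne0$. The \emph{simple cycle sparsity} $\ell_+$ is the least $\ell\ge2$ such that every positive simple cycle is a sum of positive simple cycles of length at most $\ell$. By \cite[Proposition 2]{BU}, this is the invariant defined block by block in that paper.

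To break ties, we number the edges and give the $j$th edge weight $1+2^{-j}$. Distinct edge sets then have distinct total weights $w(\cdot)$, and a set with fewer edges is lighter. For distinct edges $e,f$ that lie on a common simple cycle, $C_{e,f}$ denotes the lightest such cycle. We set
\[
\phi_G=\max_{e,f}|C_{e,f}|,
\]
with $\phi_G=2$ if $G$ is a forest. The \emph{lightest basis} $\mathcal B$ consists of the positive simple cycles that are not sums of lighter positive simple cycles. It is the output of the greedy algorithm, and hence a minimal basis in the sense of \cite{BU}. If it is nonempty, its longest cycle has length $\ell_+$.

\section{Principal Minors and the Recovery Problem}\label{sec:prelim}

We work under the following condition, with parameters $\alpha\in(0,1]$ and $\beta>0$.

\begin{condition}\label{cond}
Every nonzero off-diagonal entry of $K$ has magnitude at least $\alpha$, and every four-cycle $i\;j\;k\;l\;i$ of the sparsity graph satisfies
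\[
\big|\,|K_{i,j}K_{k,l}|-|K_{j,k}K_{l,i}|\,\big|\ge\beta .
\]
\end{condition}

We call a magnitude-symmetric matrix \emph{generic} if it satisfies Condition \ref{cond} for some $\alpha,\beta$. Let $\mathcal K_N(\alpha,\beta)$ be the set of magnitude-symmetric $N\times N$ matrices that satisfy Condition \ref{cond} and have $|\Delta_S|\le1$ for all $S$. The class $\mathcal K_N(\alpha,\beta,\gamma)$ of \cite{BU} has one further requirement: on any four vertices that carry a four-cycle, every $\pm1$ combination of the three four-cycle products has magnitude at least $\gamma$.

As in \cite{BU}, the error $\rho(K,K')$ of an estimate $K'$ is the minimum of $\max_{i,j}|\tilde K_{i,j}-K'_{i,j}|$ over magnitude-symmetric $\tilde K$ with the same principal minors as $K$. We ask two questions.
\begin{enumerate}
\item[(Q1)] Given a graph $G$, what order of minors is needed, in the worst case, to recover a generic matrix with sparsity graph $G$?
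\item[(Q2)] For which $\delta$ can every $K\in\mathcal K_N(\alpha,\beta)$ with $\phi_G\le\ell$ be recovered with $\rho<\alpha$ from values satisfying $|\hat\Delta_S-\Delta_S|\le\delta$?
\end{enumerate}
Accuracy $\alpha$ is the scale at which the signs of the entries must be found, as the following observation shows.

\begin{lemma}\label{lm:sep}
If $K^+,K^-\in\mathcal K_N(\alpha,\beta)$ have the same principal minors of order at most two, but not of all orders, then no $K'$ satisfies both $\rho(K^+,K')<\alpha$ and $\rho(K^-,K')<\alpha$.
\end{lemma}

\begin{proof}
The minors of order at most two determine $K_{i,i}=\Delta_i$ and
\begin{equation}\label{eq:q}
q_{i,j}:=K_{i,j}K_{j,i}=\Delta_i\Delta_j-\Delta_{i,j}.
\end{equation}
The matrices attaining the two minima therefore have the same diagonal and the same magnitudes. They are not equal, so they differ by at least $2\alpha$ in some entry.
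\end{proof}

Next, we recall how cycles enter a minor. The products of entries along the two orientations of a simple cycle $C$ are opposite if $C$ is negative. If $C$ is positive they are equal, and we denote their value by $\pi(C)$. The Leibniz expansion thus becomes
\begin{equation}\label{eq:expand}
\Delta_S=\sum\ \prod_{\text{vertices }i}K_{i,i}\prod_{\text{edges }\{i,j\}}(-q_{i,j})\prod_{\text{cycles }C}2(-1)^{|C|-1}\pi(C),
\end{equation}
where the sum is over all covers of $S$ by disjoint vertices, edges and positive simple cycles of $G[S]$. For $|U|=4$, M\"obius inversion over the partitions $\mathcal P$ of $U$ gives
\begin{equation}\label{eq:kappa}
\kappa(U):=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}\Delta_T=-2\sum_F\pi(F),
\end{equation}
where $F$ ranges over the positive four-cycles on $U$.

Finally, let $s(C)$ be the product of $\sgn K_{i,j}$ over the edges $\{i,j\}$ of $C$, with $i<j$. Then $s(C+C')=s(C)s(C')$. For a positive simple cycle, $s(C)$ and $\sgn\pi(C)$ differ by a factor that depends only on the charged graph. By \eqref{eq:expand}, the minors of order at most two and the signs $s(C)$, $C\in\mathcal B$, determine all principal minors.

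\section{A Lower Bound for Recovery with Noise}\label{sec:lower}

In this section we build two matrices that differ in a single principal minor. The difference is a product of $2\times2$ determinants, each as small as Condition \ref{cond} permits.

\begin{example}\label{ex}
Let $\ell\ge3$. Set $p=\lfloor\ell/2\rfloor-1$ if $\beta\le\alpha^2$ and $p=0$ otherwise, so that $\tau_\ell=\alpha^{\ell-2p}\beta^p$. Take layers $V_i=\{u_i,v_i\}$, $0\le i\le p$, and join consecutive layers completely. Add the edge $e=\{u_0,v_0\}$, and a path $\Pi$ from $u_p$ to $v_p$ with $\ell-2p-1$ edges whose inner vertices are new. Let $f$ be the last edge of $\Pi$. This graph has $\ell$ vertices.

Define $K^+$ and $K^-$ with zero diagonal as follows. The submatrix with rows $V_{i-1}$ and columns $V_i$ is
\[
\Lambda=\begin{pmatrix}\alpha&3\alpha\\ \alpha&3\alpha+\beta/\alpha\end{pmatrix},\qquad\det\Lambda=\beta,
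\]
and the submatrix with rows $V_i$ and columns $V_{i-1}$ is $\Lambda^T$. All entries along $\Pi$ equal $\alpha$, except that the backward entry on $f$ is $-\alpha$. Finally, $K^\pm_{v_0,u_0}=\pm\alpha$ and $K^\pm_{u_0,v_0}=\mp\alpha$. In both matrices the negative edges are exactly $e$ and $f$.
\end{example}

For even $\ell>4$ and $\beta\le\alpha^2$, this is the charged graph of \cite[Example 1]{BU}. The entries chosen there give equal opposite products on the four-cycles that meet three layers (for six vertices, on $1\;2\;3\;5\;1$), contrary to Condition \ref{cond}. The unequal columns of $\Lambda$ avoid this and allow $\beta$ to be arbitrarily small.

\begin{theorem}\label{thm:lower}
Let $3\le\ell\le N$, $0<\alpha\le1/24$ and $\beta>0$, with $\beta\le\alpha^2$ if $\ell=4$. There exist $K^+,K^-\in\mathcal K_N(\alpha,\beta,\alpha^4)$ with $\ell_+=\phi_G=\ell$, and a single list $(\hat\Delta_S)_{S\subseteq[N]}$ satisfying
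\[
|\hat\Delta_S-\Delta_S(K^\pm)|\le2\tau_\ell\quad\text{for all }S\subseteq[N],
\]
such that every matrix $K'$ has $\rho(K^+,K')\ge\alpha$ or $\rho(K^-,K')\ge\alpha$.
\end{theorem}

\begin{proof}
Padding with zeros reduces the claim to $N=\ell$, and we use Example \ref{ex}. Every absolute row sum of $K^\pm$ is at most $12\alpha\le1/2$, so all principal minors lie in $[-1,1]$.

We first check the four-cycles. If $p=0$, the graph is a cycle of length $\ell\ne4$ and has none. Suppose that $p\ge1$, so that $\beta\le\alpha^2$. Regard the inner vertex of $\Pi$, if there is one, as layer $p+1$. A four-cycle has an even number of edges inside layers, which leaves three cases.
\begin{itemize}
\item It alternates between two consecutive layers. Its opposite products then differ by $\det\Lambda=\beta$.
\item It is $z\;u_i\;z'\;v_i\;z$, with $z$ in layer $i-1$ and $z'$ in layer $i+1$. We have $|K_{z,u_i}|=\alpha$, $|K_{z,v_i}|\ge3\alpha$ and $|K_{v_i,z'}|\le\frac43|K_{u_i,z'}|$. Hence the opposite products differ by at least $\frac53\alpha^2\ge\beta$.
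\item It contains $e$ and $f=\{u_p,v_p\}$. Then $\ell=4$ and the graph is complete. Its three perfect matchings have products of magnitude $\alpha^2$, $3\alpha^2$ and $3\alpha^2+\beta$, any two of which differ by at least $\beta$.
\end{itemize}
So Condition \ref{cond} holds. If $\ell\ne4$, any four vertices carry at most one four-cycle, whose product has magnitude at least $\alpha^4$. If $\ell=4$, the three products have magnitudes $3\alpha^4$, $3\alpha^4+\alpha^2\beta$ and $9\alpha^4+3\alpha^2\beta$. In both cases we may take $\gamma=\alpha^4$.

Now consider a positive simple cycle containing $e$. It contains $f$, and so all of $\Pi$. The rest of it consists of two disjoint paths from $V_0$ to $V_p$. Each path meets every layer, so each has exactly one vertex in every layer, and the cycle is spanning. This shows that $\ell_+=\phi_G=\ell$. By \eqref{eq:expand}, it also shows that $K^+$ and $K^-$ have the same proper principal minors.

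There are $2^p$ such cycles, since between consecutive layers the two paths either run parallel or cross. Each crossing reverses the direction in which $f$ is traversed, and so contributes a factor $-1$. The sum of $\pi(C)$ over these cycles is therefore $\pm\alpha^{\ell-2p}(\det\Lambda)^p=\pm\tau_\ell$ for $K^\pm$, and
\begin{equation}\label{eq:gap}
|\det K^+-\det K^-|=4\tau_\ell .
\end{equation}
Let $\hat\Delta_S$ be the average of $\Delta_S(K^+)$ and $\Delta_S(K^-)$, and apply Lemma \ref{lm:sep}.
\end{proof}

To match this bound in terms of $\phi_G$, we must show that no charge requires cycles longer than $\phi_G$. We do so next.

\section{Minimal Bases and Shortest Cycles through Two Edges}\label{sec:bases}

As we will see, each cycle of $\mathcal B$ is the lightest simple cycle subject to two parity constraints. We therefore fix a linear map $\psi:\GF(2)^E\to\GF(2)^2$, call $\psi(C)$ the \emph{label} of $C$, and write $\GF(2)^2=\{0,a,b,c\}$ with $a+b=c$.

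Let $P(x,y)$ be the lightest path between $x$ and $y$, and let $d(x,y)$ be its weight. For a vertex $z$ and an edge $e=\{x_0,x_1\}$ in the same component, let
\[
H(z,e)=P(z,x_0)+P(z,x_1)+e .
\]
The paths $P(z,\cdot)$ form a tree. So $H(z,e)$ is empty if $e$ is in this tree, and is a simple cycle through $e$ otherwise. These are the cycles used by Horton. The first lemma describes what must happen when none of those based on a given cycle has the label we want.

\begin{lemma}\label{lm:tucker}
Let $C$ be a simple cycle with label $c$. Then one of the following holds.
\begin{enumerate}[(i)]
\item $\psi(H(z,e))=c$ for some vertex $z$ and edge $e$ of $C$.
\item There are distinct edges $e=\{x_0,x_1\}$ and $f=\{y_0,y_1\}$ of $C$ such that
\[
\psi(H(y_0,e))=\psi(H(y_1,e))=a,\qquad\psi(H(x_0,f))=\psi(H(x_1,f))=b .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $C=z_0\;z_1\;\dots\;z_{k-1}\;z_0$, extend the indices periodically, and let $e_i=\{z_i,z_{i+1}\}$. On the strip $\Sigma=\{(i,j)\in\mathbb Z^2:i\le j\le i+k\}$ define
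\[
\lambda(i,j)=\psi(P(z_i,z_j))+\sum_{i\le t<j}\psi(e_t).
\]
Then $\lambda(i,i)=0$ and $\lambda(j,i+k)=\lambda(i,j)+c$. For neighboring points of $\Sigma$,
\begin{equation}\label{eq:steps}
\begin{aligned}
\lambda(i,j)+\lambda(i+1,j)&=\psi(H(z_j,e_i)),\\
\lambda(i,j)+\lambda(i,j+1)&=\psi(H(z_i,e_j)).
\end{aligned}
\end{equation}

Suppose that (i) fails. Encode $0,a,c,b$ as $0,1,2,3\in\mathbb Z/4\mathbb Z$, so that adding $c$ corresponds to adding $2$. By \eqref{eq:steps}, each step between neighbors changes the code by an increment in $\{-1,0,1\}$.

Around a unit square of $\Sigma$ the four increments sum to a multiple of four. If this sum is nonzero for the square $\{i,i+1\}\times\{j,j+1\}$, then its corners read $0,a,c,b$ in cyclic order. The sums in \eqref{eq:steps} then equal $a$ on one pair of opposite sides and $b$ on the other. Since $i<j<i+k$, the edges $e_i$ and $e_j$ are distinct, and (ii) holds.

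Otherwise, the increments sum to zero around every unit square. The lattice graph on $\Sigma$ is connected and its bounded faces are unit squares. Hence the increments are the differences of a function $h:\Sigma\to\mathbb Z$ that is congruent to the code of $\lambda$ modulo four. The values $h(i,i)$ and $h(i+1,i+1)$ are multiples of four and differ by at most two, so $h(k,k)=h(0,0)$. Similarly,
\[
g(i,j)=h(j,i+k)-h(i,j)
\]
is congruent to two modulo four and changes by at most two between neighbors, so it is a nonzero constant. But $g(0,0)+g(0,k)=h(k,k)-h(0,0)=0$, a contradiction.
\end{proof}

In case (ii) there is a light closed walk with label $c$, but it may consist of two cycles joined by a path. The next lemma turns it into a simple cycle without exceeding the weight of $C_{e,f}$.

\begin{lemma}\label{lm:dumbbell}
If $e$ and $f$ are as in Lemma \ref{lm:tucker}(ii), then some simple cycle with label $c$ has weight at most $w(C_{e,f})$.
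\end{lemma}

\begin{proof}
Let $D=C_{e,f}$, $P_{ij}=P(x_i,y_j)$ and $d_{ij}=d(x_i,y_j)$. After renaming $y_0$ and $y_1$, we may assume that $d_{00}+d_{11}\le d_{01}+d_{10}$. Deleting $e$ and $f$ from $D$ leaves two paths, possibly trivial, that match $\{x_0,x_1\}$ with $\{y_0,y_1\}$. Therefore
\[
w(D)\ge w(e)+w(f)+d_{00}+d_{11}.
\]
The sum $P_{00}+P_{11}+e+f=H(y_0,e)+H(x_1,f)$ has label $c$. If $P_{00}$ and $P_{11}$ are vertex-disjoint, it is a simple cycle and we are done. So suppose that they share a vertex $r$.

\medskip\noindent{\bf Step 1:} The four paths $P_{ij}$, with $e$ and $f$, form a dumbbell.

We have $d_{01}\le d(x_0,r)+d(r,y_1)$ and $d_{10}\le d(x_1,r)+d(r,y_0)$. The right sides sum to $d_{00}+d_{11}$, so both are equalities. By uniqueness of lightest paths, each $P_{ij}$ is $P(x_i,r)$ followed by $P(r,y_j)$. In particular, $P(r,x_0)\cup P(r,x_1)$ meets $P(r,y_0)\cup P(r,y_1)$ only in $r$. Moreover,
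\[
A:=H(r,e)=H(y_0,e)\quad\text{and}\quad B:=H(r,f)=H(x_0,f)
\]
have labels $a$ and $b$, so they are simple cycles. Let $r_A$ be the last common vertex of $P(r,x_0)$ and $P(r,x_1)$, define $r_B$ likewise, and let $R=P(r_A,r_B)$. The path $R$ meets $A$ only in $r_A$ and $B$ only in $r_B$. The cycles $A$ and $B$ are disjoint, except that they share one vertex when $r_A=r_B$. Let $W=A\cup R\cup B$.

Since $e$ is not in the tree of lightest paths from $r$, we have $|d(x_0,r)-d(x_1,r)|<w(e)$. We may thus subdivide $e$ by a vertex $x$, splitting its weight so that the two arcs of $A$ from $x$ to $r_A$ have equal weight. Subdivide $f$ by a vertex $y$ in the same way. Every $x$--$y$ path has weight at least $w(\{x,x_i\})+d_{ij}+w(\{y_j,y\})$ for some $i,j$, and these four numbers are equal. So all four $x$--$y$ paths in $W$ are lightest paths, and along each of them $\eta(v):=d(x,v)$ is the weight travelled. From now on, inequalities between vertices of $W$ refer to their values of $\eta$.

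\medskip\noindent{\bf Step 2:} The cycle $D$ passes over every vertex of $R$.

The cycle $D$ is the union of two internally disjoint $x$--$y$ paths. Each splits into edges of $W$ and \emph{jumps}, that is, subpaths with both ends in $W$ and with no edge or inner vertex in $W$. A jump $J$ with ends $s\le t$ has excess $\xi(J)=w(J)-(\eta(t)-\eta(s))\ge0$. Summing along the two paths gives
\begin{equation}\label{eq:excess}
w(D)\ge2\eta(y)+\sum_J\xi(J).
\end{equation}
Say that $J$ \emph{covers} $v\in V(R)$ if $s<v<t$. Every $v\in V(R)$ is covered. Indeed, one of the two paths avoids $v$, no other vertex of $W$ has the same value of $\eta$, and no edge of $W$ joins a vertex below $v$ to a vertex above it.

Choose an inclusion-minimal set of jumps $J_1,\dots,J_n$ covering $V(R)$, and let $s_i<t_i$ be the ends of $J_i$. Each $J_i$ covers a vertex $z_i$ that the others do not, and we number the jumps so that $z_1<\dots<z_n$. Then $s_i<z_i\le s_{i+1}$ and $t_i\le z_{i+1}<t_{i+1}$. So both sequences of ends increase, and all ends other than $s_1$ and $t_n$ lie on $R$. As $r_A$ and $r_B$ are covered, $s_1\in V(A)\setminus r_A$ and $t_n\in V(B)\setminus r_B$. For $i<n$, the only chosen jump that can cover $t_i$ is $J_{i+1}$, and so
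\begin{equation}\label{eq:vine}
z_i\le s_{i+1}<t_i\le z_{i+1}.
\end{equation}

\medskip\noindent{\bf Step 3:} The chosen jumps yield light cycles with all four labels.

Put $t_0=r_A$ and $s_{n+1}=r_B$. For $1\le i\le n$, let $R_i$ be the subpath of $R$ from $t_{i-1}$ to $s_{i+1}$, which may be a single vertex. By \eqref{eq:vine}, the $R_i$ are vertex-disjoint. The jump $J_i$ leads from the end of $R_{i-1}$ (if $i>1$) to the start of $R_{i+1}$ (if $i<n$). Therefore
\[
J_1\,R_2\,J_3\,R_4\cdots\qquad\text{and}\qquad R_1\,J_2\,R_3\,J_4\cdots
\]
are vertex-disjoint paths from $\{s_1,r_A\}$ to $\{r_B,t_n\}$ that meet $A\cup B$ only in these vertices. Closing them with either arc of $A$ between $s_1$ and $r_A$, and either arc of $B$ between $r_B$ and $t_n$, gives four simple cycles. These differ from one another by $A$, $B$ and $A+B$, so one of them has label $c$.

The arc of $A$ through $x$ has weight $\eta(r_A)+\eta(s_1)$, and the other arc has weight $\eta(r_A)-\eta(s_1)$. Likewise, the heavier arc of $B$ is the one through $y$. So the heaviest of the four cycles passes through $x$ and $y$. It consists of two $x$--$y$ paths, each of which visits vertices of $W$ in increasing order. Its weight is therefore $2\eta(y)+\sum_i\xi(J_i)$, which is at most $w(D)$ by \eqref{eq:excess}.
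\end{proof}

\begin{proposition}\label{prop:two}
Let $\psi:\GF(2)^E\to\GF(2)^2$ be linear and let $c\ne0$. If $C$ is the lightest simple cycle with label $c$, then $C=C_{e,f}$ for two distinct edges $e,f$ of $C$.
\end{proposition}

\begin{proof}
It suffices to find distinct edges $e,f$ of $C$ and a simple cycle $C'$ with label $c$ such that $w(C')\le w(C_{e,f})$, for then $w(C)\le w(C')\le w(C_{e,f})\le w(C)$. In case (ii) of Lemma \ref{lm:tucker}, this is Lemma \ref{lm:dumbbell}. In case (i), take $C'=H(z,e)$ and let $f\ne e$ be an edge of $C$ at $z$. Deleting $e$ from $C_{e,f}$ leaves a path through $z$ between the ends of $e$, so $w(C')\le w(C_{e,f})$.
\end{proof}

The proposition fails for three parity constraints. Take a hexagon together with a triangle on its alternate vertices, and let the label record which of three alternate edges of the hexagon are used. The only simple cycle with label $(1,1,1)$ is the hexagon, while $\phi_G=5$. Two constraints are all that we need to answer (Q1).

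\begin{theorem}\label{thm:phi}
Let $G$ be any graph. A simple cycle belongs to the lightest basis for some charge if and only if it equals $C_{e,f}$ for some edges $e\ne f$. Consequently,
\[
\max_\epsilon\ \ell_+(G,\epsilon)=\phi_G .
\]
For every charge, $\mathcal B$ and $\ell_+$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $C\in\mathcal B$. There is a linear functional $\sigma$ on $\GF(2)^E$ with $\sigma(C)=1$ that vanishes on all lighter positive simple cycles. Let $\psi$ have as its first coordinate the parity of the number of negative edges, and $\sigma$ as its second. Then $C$ is the lightest simple cycle with label $(0,1)$, and Proposition \ref{prop:two} applies.

Conversely, as in \cite{BU}, let $e$ and $f$ be the only negative edges. A positive cycle contains both or neither, so no positive simple cycle lighter than $C_{e,f}$ contains $e$. Hence $C_{e,f}\in\mathcal B$. The formula for $\phi_G$ follows.

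Each $C_{e,f}$ is a lightest pair of internally disjoint paths between the midpoints of $e$ and $f$, and Suurballe's algorithm \cite{Suurballe} finds it in polynomial time. Scan the positive cycles among these $O(|E|^2)$ candidates in order of weight, keeping those that are independent of the earlier ones. Since the candidates include $\mathcal B$, the result is $\mathcal B$.
\end{proof}

\section{Recovering a Matrix at the Optimal Order and Noise Level}\label{sec:alg}

In Subsection \ref{sub:sign} we express the sign of a basis cycle through a bounded number of minors. We give the algorithm in Subsection \ref{sub:alg}, and treat samples from a DPP in Subsection \ref{sub:samples}.

\subsection{The Sign of a Basis Cycle}\label{sub:sign}

We first show that a cycle of $\mathcal B$, with its chords, has the ladder form identified in \cite{BU}.

\begin{lemma}\label{lm:ladder}
Let $C\in\mathcal B$ and $S=V(C)$. In polynomial time, one can write $C=u_1\dots u_{k_1}\;v_{k_2}\dots v_1\;u_1$, with $e=\{u_1,v_1\}$ distinct from $f=\{u_{k_1},v_{k_2}\}$, so that the following hold.
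\begin{enumerate}[(i)]
\item Every chord has the form $\{u_i,v_j\}$. A simple cycle of $G[S]$ is negative if and only if it contains exactly one of $e$ and $f$.
\item Every chord crosses at most one other, and every crossing pair has the form $\{u_i,v_{j+1}\},\{u_{i+1},v_j\}$.
\item The four-cycles $F_1,\dots,F_p$ obtained by adding $\{u_i,u_{i+1}\}$ and $\{v_j,v_{j+1}\}$ to these pairs are edge-disjoint. The positive simple cycles of $G[S]$ through $e$ are exactly the sums $C_I=C+\sum_{r\in I}F_r$, $I\subseteq[p]$, and each spans $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\psi$ as in the proof of Theorem \ref{thm:phi}, so that $C$ is a shortest simple cycle with label $c=(0,1)$. A chord $h$ splits $C$ into two shorter simple cycles whose labels sum to $c$, so these labels are $a$ and $b$. Let $A_h$ be the arc of $C$, viewed as a set of edges, for which $h+A_h$ has label $a$.

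For distinct chords $h,h'$, the sum $C'=C+(h+A_h)+(h'+A_{h'})$ has label $c$. If the two arcs were disjoint, or their complements were disjoint, then $C'$ would be a shorter simple cycle. So either the arcs are nested or the chords cross. In the latter case $C'$ is a simple cycle of length $|C|+2-|A_h+A_{h'}|$, which forces $A_{h'}$ to be $A_h$ rotated by one step.

As $|C|\ge4$ when there are chords, no three arcs are pairwise rotations by one step. Hence there are at most two arcs $A_h$ of each size, and arcs of different sizes are nested. Every arc has at least two edges, so the smallest arcs share an edge $e$, which then lies in all the arcs. By the same argument for complements, some edge $f$ lies in none. (If there are no chords, take any $e\ne f$.) This gives (ii) and the form of the chords in (i). The rule for charges holds for $C$ and for the cycles $h+A_h$. These span the cycle space of $G[S]$, so (i) follows.

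For (iii), consider the crossing $F$ at $(i,j)$ and let $U=\{u_1,\dots,u_i,v_1,\dots,v_j\}$. Any chord with exactly one end in $U$ crosses a chord of $F$. By (ii), the edges of $G[S]$ leaving $U$ are therefore exactly those of $F$, and every other crossing lies on one side of this cut. So the crossings are edge-disjoint and occur in the same order along both paths of $C\setminus\{e,f\}$. Adding $F_r$ exchanges the tails of these two paths. Hence each $C_I$ is a spanning simple cycle through $e$ and $f$.

Conversely, let $C'$ be a positive simple cycle of $G[S]$ through $e$. It consists of $e$, $f$ and two disjoint paths between them. It contains no uncrossed chord, since the ends of such a chord separate its two sides, and a simple cycle through the chord stays on one side. At a crossing $F$, each of the two paths uses an odd number of edges of $F$, and $C'$ cannot contain all four. So $C'$ uses two disjoint edges of $F$, that is, both chords or neither. For some $I$, the sum $C'+C_I$ is then a subgraph of $C\setminus e$ with even degrees, and so is empty.
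\end{proof}

We measure the effect of noise as follows. The \emph{sensitivity} of a polynomial in the minors is the sum, over its monomials, of the degree times the magnitude of the coefficient. If all $\Delta_S$ and $\hat\Delta_S$ lie in $[-1,1]$ and $|\hat\Delta_S-\Delta_S|\le\delta$, then substituting $\hat\Delta$ for $\Delta$ changes the polynomial by at most $\delta$ times its sensitivity. The polynomials $q_{i,j}$, $q_{i,j}q_{k,l}$ and $\kappa(U)$ have sensitivity at most $3$, $12$ and $1+14+36+24=75$, respectively. The coefficients of $\kappa(U)$ have total magnitude $26$.

\begin{lemma}\label{lm:Z}
Let $K$ be magnitude-symmetric and satisfy Condition \ref{cond}, and let $C\in\mathcal B$ have length $k\ne4$. With the notation of Lemma \ref{lm:ladder}, let $Q_r$ be the product of $q$ over the two edges of $F_r\cap C$, and set
\[
Z=2(-1)^{k-1}\pi(C)\prod_{r=1}^p\Big(1-\frac{\pi(F_r)}{Q_r}\Big).
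\]
Then $|Z|\ge2\tau_k$. Moreover, $Z$ equals an explicit polynomial of sensitivity at most $138$ in $O(1)$ minors indexed by subsets of $S$. This polynomial depends only on $C$ and the charged graph.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:ladder}(i), the negative edges of $G[S]$ differ from $\{e,f\}$ by an edge cut. Conjugate $K_S$ by the diagonal matrix equal to $1$ on one side of this cut and $\sqrt{-1}$ on the other. The result $M$ is symmetric, except that it is skew on $e$ and $f$, and it has the same products along closed walks as $K_S$.

Let $x_r$ and $y_r$ be the products of the entries of $M$ on $F_r\cap C$ and on $F_r\setminus C$. Then $x_r^2=Q_r$ and $x_ry_r=\pi(F_r)$. Each exchange of tails reverses the direction in which $f$ is traversed, so $\pi(C_I)=\pi(C)\prod_{r\in I}(-y_r/x_r)$. Summing over $I$ shows that $Z$ is the sum of the terms of \eqref{eq:expand} in which $e$ lies on a cycle. Since $|x_r-y_r|\ge\beta$ and $2p\le k-2$,
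\[
|Z|\ge2\alpha^{k-2p}\beta^p\ge2\tau_k .
\]

Write $u=u_1$ and $v=v_1$. For $T\subseteq S$ containing $u$, the terms of $\Delta_T$ in which $u$ lies on a cycle sum to
\[
L(T)=\Delta_T-\Delta_u\Delta_{T\setminus u}+\sum_{z\in T:\ \{u,z\}\in E}q_{u,z}\,\Delta_{T\setminus u,z}.
\]
If $u$ meets no chord, then every cycle through $u$ contains $e$. So $Z=L(S)$, which has sensitivity at most $13$. The case in which $v$ meets no chord is symmetric.

If both meet chords, then these chords cross. By Lemma \ref{lm:ladder}(ii), the only chords at $u$ and $v$ are $\{u,v_2\}$ and $\{u_2,v\}$. In a term where $u$ lies on a cycle avoiding $e$, its neighbors on that cycle are $u_2$ and $v_2$. Then either $v$ is a single vertex of the cover, or the cycle is $u\;u_2\;v\;v_2\;u$. Any other four-cycle on $U=\{u,v,u_2,v_2\}$ contains $e$ and does not span $S$, so it is negative. By \eqref{eq:kappa},
\[
Z=L(S)-\Delta_v\,L(S\setminus v)-\kappa(U)\,\Delta_{S\setminus U}.
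\]
The three terms have sensitivity at most $18$, $13+6$ and $75+26$, for a total of $138$.
\end{proof}

\subsection{An Algorithm Matching the Lower Bound}\label{sub:alg}

The algorithm is given $\delta$ and query access to $(\hat\Delta_S)$. If $\delta>0$, it first truncates each answer to $[-1,1]$. A hat denotes a quantity computed from $\hat\Delta$ in place of $\Delta$. Arithmetic operations, comparisons and square roots have unit cost.

\medskip\noindent{\bf Step 1:} Query the minors of order at most two, and set $K'_{i,i}=\hat\Delta_i$. If $|\hat q_{i,j}|>3\delta$, declare $\{i,j\}$ an edge with charge $\sgn\hat q_{i,j}$ and set $|K'_{i,j}|=|\hat q_{i,j}|^{1/2}$. Otherwise set $K'_{i,j}=0$.

\medskip\noindent{\bf Step 2:} Compute $\mathcal B$ by Theorem \ref{thm:phi}.

\medskip\noindent{\bf Step 3:} For $C\in\mathcal B$ in order of weight, determine $\sgn\pi(C)$, and hence $s(C)$, by the rules in the proof below.

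\medskip\noindent{\bf Step 4:} Solve a linear system over $\GF(2)$ to sign the upper triangular entries of $K'$ so that they give these values of $s(C)$. Sign the lower triangular entries according to the charge.

\begin{theorem}\label{thm:upper}
Let $K\in\mathcal K_N(\alpha,\beta)$ and let $\ell\ge\ell_+$; the choice $\ell=\phi_G$ is always allowed. Suppose that $|\hat\Delta_S-\Delta_S(K)|\le\delta$ for every queried set $S$, where
\[
\delta\le\tau_\ell/100 .
\]
Then the algorithm outputs $K'$ with $\rho(K,K')\le2\delta/\alpha$. It is deterministic, runs in time polynomial in $N$, and queries $O(N^2)$ minors, all of order at most $\ell_+\le\phi_G$. The queried sets depend only on the charged graph. With $\delta=0$, the same conclusions hold for every generic magnitude-symmetric $K$.
\end{theorem}

\begin{proof}
The sequence $\tau_k$ is nonincreasing, so $100\delta\le\tau_k$ for $2\le k\le\ell$. We have $|\hat q_{i,j}-q_{i,j}|\le3\delta$, and $|q_{i,j}|\ge\alpha^2\ge100\delta$ on edges. So Step 1 finds the correct charged graph, and on every edge
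\[
\big||K_{i,j}|-|K'_{i,j}|\big|\le\frac{3\delta}{|K_{i,j}|+|K'_{i,j}|}\le\frac{3\delta}{(1+\sqrt{0.97})\,\alpha}\le\frac{2\delta}\alpha .
\]
Suppose that Step 3 is correct. By Section \ref{sec:prelim}, the matrix with the diagonal and magnitudes of $K$ and the off-diagonal signs of $K'$ has the same principal minors as $K$. The bound on $\rho$ follows.

It remains to carry out Step 3. We begin with an observation for $\ell\ge4$. Let $m$ and $m'$ be the magnitudes of the two opposite products on a four-cycle. The estimates $\hat m^2$ and $\hat m'^2$, computed from $\hat q$, each have error at most $12\delta$, while
\[
|m^2-m'^2|\ge2\alpha^2\beta\ge200\delta .
\]
Hence the algorithm knows which of $m$ and $m'$ is larger.

\medskip\noindent{\bf Case I:} $|C|=k\ne4$.

By Lemma \ref{lm:Z}, $|\hat Z-Z|\le138\delta<2\tau_k\le|Z|$, so $\sgn Z$ is known. Each $F_r$ is positive and shorter than $C$. It is thus a sum of earlier cycles of $\mathcal B$, and $\sgn\pi(F_r)$ is known. Now $|\pi(F_r)/Q_r|$ is the ratio of the magnitudes of the two opposite products on $F_r$, so we know whether it exceeds one. The factor $1-\pi(F_r)/Q_r$ has sign $-\sgn(\pi(F_r)Q_r)$ if it does, and is positive otherwise. This determines $\sgn\pi(C)$.

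\medskip\noindent{\bf Case II:} $|C|=4$.

Let $T=-\kappa(V(C))/2$, so that $|\hat T-T|\le37.5\,\delta$. If $C$ is the only positive four-cycle on its vertices, then $T=\pi(C)$ and $|T|\ge\alpha^4\ge100\delta$. So $\hat T$ has the correct sign.

Otherwise $G[V(C)]$ is complete. Its three four-cycles sum to zero, so all are positive. Let $m_1,m_2,m_3$ be the magnitudes of the products on the three perfect matchings, and let $t_i$ be the value of $\pi$ on the four-cycle that avoids the $i$th matching. Then $T=t_1+t_2+t_3$ and $|t_i|=m_jm_l$, where $\{i,j,l\}=\{1,2,3\}$. The three values of $s$ have product one, so the charge determines $\sgn(t_1t_2t_3)$. This leaves four candidate sign patterns, any two of which agree in exactly one position. In particular, no candidate is the negative of another, which is why $\gamma$ plays no role.

We compare the candidates in pairs. Suppose that two of them share the sign $\theta$ in position $i$, and name the other positions so that $m_j<m_l$. The winner is the one whose $j$th sign is that of
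\[
\hat T-\theta\,\hat m_j\hat m_l .
\]
If one of the two is the true pattern, this number estimates $t_j+t_l$, which has the sign of $t_j$ and magnitude at least $m_i(m_l-m_j)\ge\alpha^2(m_l-m_j)$. Both $\hat m_j^2$ and $\hat m_l^2$ have relative error at most $12\delta/m_j^2<1$, and hence so does their geometric mean $\hat m_j\hat m_l$. The total error is therefore at most
\[
37.5\,\delta+12\delta\,\frac{m_l}{m_j}=49.5\,\delta+12\delta\,\frac{m_l-m_j}{m_j}\le(0.495+0.12)\,\alpha^2(m_l-m_j).
\]
Here we used $100\delta\le\alpha^2\beta\le\alpha^2(m_l-m_j)$ and $100\delta\le\alpha^4\le\alpha^2m_j$. So the true pattern is the unique candidate that wins all three of its comparisons.

\medskip
Each of the at most $|E|$ cycles of $\mathcal B$ requires $O(1)$ minors, of order at most its length. This gives the bounds on the queries. The assumption $|\Delta_S|\le1$ was used only to bound errors, and so it can be dropped when $\delta=0$.
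\end{proof}

As shown in \cite[Theorem 1]{BU}, order $\ell_+\ge3$ is also necessary, and the argument extends to our slightly larger class. Let $C$ be the heaviest cycle of $\mathcal B$, and take $\sigma$ as in the proof of Theorem \ref{thm:phi}. Negate both entries on every edge where $\sigma=1$. By \eqref{eq:expand}, this preserves all minors of order less than $\ell_+$. It changes $s(C)$, which the algorithm computes from the minors, so it changes some minor. The answer to (Q1) is therefore exactly $\phi_G$. Under the hypotheses of Theorem \ref{thm:lower}, the critical error in (Q2) lies between $\tau_\ell/100$ and $2\tau_\ell$.

\subsection{Learning a Signed DPP from Samples}\label{sub:samples}

Let $n^*$ be the least number of independent samples from which some estimator achieves $\rho(K,K')<\alpha$ with probability at least $2/3$, for every DPP kernel $K\in\mathcal K_N(\alpha,\beta)$ with $\phi_G\le\ell$. For the lower bound we place copies of Example \ref{ex} along the diagonal, as is done with symmetric cycles in \cite{UBMR}.

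\begin{theorem}\label{thm:samples}
Let $3\le\ell\le N$, $0<\alpha\le1/48$ and $\beta>0$, with $\beta\le\alpha^2$ if $\ell=4$. For an absolute constant $C_0$,
\[
\frac{e^{-576\,\ell\alpha^2}}{16}\cdot\frac{\log\big(1+\frac49\lfloor N/\ell\rfloor\big)}{4^\ell\,\tau_\ell^2}\ \le\ n^*\ \le\ C_0\,\frac{\log N}{4^\ell\,\tau_\ell^2}.
\]
The upper bound is attained in time polynomial in $N$ and the number of samples. If $\ell\le\min\{\sqrt N,(24\alpha)^{-2}\}$, the two bounds agree up to an absolute constant.
\end{theorem}

\begin{proof}
Let $\tau^*=\tau_\ell(2\alpha,4\beta)=2^\ell\tau_\ell$. Encode a sample $Y$ by $x\in\{\pm1\}^N$, with $x_i=1$ if and only if $i\in Y$. Expanding the products shows that $Y$ is a DPP with kernel $K$ if and only if
\begin{equation}\label{eq:moments}
\mathbb E\prod_{i\in S}x_i=\Delta_S(2K-I)\quad\text{for all }S\subseteq[N].
\end{equation}

For the upper bound, \eqref{eq:moments} shows that $M=2K-I$ belongs to $\mathcal K_N(2\alpha,4\beta)$. We run the algorithm for $M$ on the empirical moments, with $\delta=\tau^*/100$. By Hoeffding's inequality, a given moment of $n$ samples has error greater than $\delta$ with probability at most $2e^{-n\delta^2/2}$. The true charged graph determines a fixed list of $O(N^2)$ sets, and the algorithm succeeds if the moments on this list are accurate. So $n=O(\log N/\tau^{*2})$ samples give $\rho(M,M')\le\delta/\alpha<\alpha$ with probability at least $2/3$. The estimate $K'=(M'+I)/2$ then has $\rho(K,K')=\rho(M,M')/2<\alpha$.

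For the lower bound, let $M^\pm$ be the matrices of Example \ref{ex} with parameters $(2\alpha,4\beta)$. For $x\in\{\pm1\}^\ell$ and $X=\operatorname{diag}(x)$, define
\[
P^\pm(x)=2^{-\ell}\det(I+XM^\pm)=2^{-\ell}\sum_S\Delta_S(M^\pm)\prod_{i\in S}x_i .
\]
The matrix $XM^\pm$ has trace zero and spectral radius at most $r=24\alpha\le1/2$. The power series of the logarithm gives
\[
\det(I+XM^\pm)\ge\exp\Big(-\ell\sum_{j\ge2}r^j/j\Big)\ge e^{-\ell r^2}.
\]
So $P^\pm$ is a probability distribution. By \eqref{eq:moments}, it is the DPP with kernel $(I+M^\pm)/2$, and this kernel belongs to $\mathcal K_\ell(\alpha,\beta)$. By \eqref{eq:gap}, $|P^+(x)-P^-(x)|=4\tau^*2^{-\ell}$ for every $x$, and therefore
\[
\chi:=\sum_x\frac{(P^-(x)-P^+(x))^2}{P^+(x)}\le16\,\tau^{*2}e^{\ell r^2}.
\]

Let $K^{(0)}$ be block diagonal with $b=\lfloor N/\ell\rfloor$ blocks $(I+M^+)/2$, padded with zeros. Let $K^{(j)}$ have $M^-$ in place of $M^+$ in block $j$. Write $\mu_j$ for the law of $n$ samples from $K^{(j)}$, and $\bar\mu$ for the average of $\mu_1,\dots,\mu_b$. For a successful estimator, the event $\rho(K^{(0)},K')<\alpha$ has probability at least $2/3$ under $\mu_0$. By Lemma \ref{lm:sep}, it has probability at most $1/3$ under $\bar\mu$.

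Under $\mu_0$, the likelihood ratios $d\mu_j/d\mu_0$ are independent, with mean one and variance $(1+\chi)^n-1$. By the Cauchy--Schwarz inequality,
\[
\frac23\le\mathbb E_{\mu_0}\Big|\frac{d\bar\mu}{d\mu_0}-1\Big|\le\Big(\frac{(1+\chi)^n-1}{b}\Big)^{1/2}.
\]
Hence $n\chi\ge\log(1+4b/9)$, which is the stated bound.
\end{proof}

\end{document}
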